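# ON THE QUADRATIC CONVERGENCE OF A NEWTON METHOD FOR REVERSE CONVEX PROGRAMS: TWO COUNTEREXAMPLES AND A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1972 report of Mangasarian asserts that a Newton method with linearized concave constraints converges quadratically to a Kuhn-Tucker point. The assertion is false. Under all of its hypotheses the iterates can converge only linearly, or fail to converge. We locate the unjustified inequality and give a short proof of quadratic convergence when that inequality is added to the hypotheses. The inequality is automatic for affine constraints, and the bound on the first step can be relaxed by a factor of four. For smooth data near a nondegenerate local minimizer, we show that convergence is quadratic from all nearby feasible points exactly when the active constraints have no curvature along their common tangent space.

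## 1. INTRODUCTION

Mangasarian [4] studied a Newton method for the problem

1.1 $$\underset{x\in X}{\text{minimize}}\ f(x),\qquad X=\{x\in R^n \mid g(x)\le 0\},$$

with $f:R^n\to R$ and concave $g:R^n\to R^m$. At the point $x_i$ the method forms the model

1.2 $$f_i(x)=f(x_i)+\nabla f(x_i)(x-x_i)+\tfrac12(x-x_i)\nabla^2f(x_i)(x-x_i)$$

and solves

1.3 $$\underset{x\in X_i}{\text{minimize}}\ f_i(x),\qquad X_i=\{x\mid g(x_i)+\nabla g(x_i)(x-x_i)\le0\}.$$

This modifies the method of Levitin and Polyak [3], which minimizes $f_i$ over $X$ itself. The main theorem of [4] says that the modification preserves quadratic convergence.

**That theorem is false, so it has no proof at full strength, simple or otherwise.** The argument in [4] tests the optimality of $x_i$ over $X_{i-1}$ against the point $x_{i+1}$, which need not belong to $X_{i-1}$. We give two counterexamples whose iterates can be written down exactly. We know of no earlier notice of the error.

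We then prove the theorem with the missing inequality as an added hypothesis. The proof uses one estimate for the steps and one passage to the limit. It needs none of the optimality function, the vector mean value theorem or the semicontinuity appendix of [4]. The estimate is the usual consequence of strong convexity, and versions of it appear in [4] and in Lee, Sun and Saunders [2]. For affine $g$ the method is that of [3], and its quadratic convergence is classical.

The cause of the slow convergence is well understood in the later literature: 1.3 ignores the curvature of the constraints. Robinson [7] obtained rates for a general class of such recursive methods, and Boggs, Tolle and Wang [1] characterized superlinear convergence through the projected error in the Hessian of the Lagrangian. The closest work is that of Messerer, Baumgärtner and Diehl [5], who determine the local linear rate of sequential convex quadratic programming. Our last theorem is a result of this known kind, proved directly for 1.3. We include it to show that the failure is not peculiar to one example.

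Section 2 contains the statements. Section 3 verifies the counterexamples and proves the corrected theorem. The Appendix proves the local result.

## 2. ALGORITHM, ASSUMPTIONS AND CONVERGENCE RATES

Items 2.1 to 2.9 carry the same numbers as in [4]. Norms are Euclidean and transposes are omitted. As in [4], $X$ is taken to be closed. (The abstract of [4] prints $g(x)\ge0$, but its problem, theorem and proofs all use $g(x)\le0$.)

**2.1 Algorithm.** Choose $x_0\in X$. For $i=0,1,\dots$, let $x_{i+1}$ be the solution of 1.3.

The hypotheses of [4] are as follows, with positive constants $R,M_1,M_2$.

2.2 $\quad\|\nabla^2f(y)-\nabla^2f(x)\|\le R\|y-x\|$ for all $x,y\in X$.

2.3 $\quad M_1\|y\|^2\le y\nabla^2f(x)y\le M_2\|y\|^2$ for all $x\in X$, $y\in R^n$.

2.4 $\quad\alpha:=(2R/M_1)\|x_1-x_0\|<1$.

2.5 $\quad$On an open set containing $X$, the function $g$ is concave and of class $C^1$.

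2.6 $\quad$At every $x\in X$ some $z$ satisfies $\nabla g_j(x)z<0$ for all $j\in I(x):=\{j\mid g_j(x)=0\}$.

**2.7 Definition.** The sequence $\{x_i\}$ converges *quadratically* to $\bar x$ if there are $\mu>0$ and $0<\gamma<1$ such that $\|x_i-\bar x\|\le\mu\gamma^{2^i}$ for all large $i$.

**2.8 Claim of [4].** If 2.2 to 2.6 hold, the iterates converge quadratically to a Kuhn-Tucker point, meaning a point $\bar x$ for which some $\bar u\in R^m$ satisfies

2.9 $$\nabla f(\bar x)+\bar u\nabla g(\bar x)=0,\qquad \bar ug(\bar x)=0,\qquad g(\bar x)\le0,\qquad\bar u\ge0.$$

Both the rate and the convergence in this claim can fail, however small $\alpha$ is.

**2.10 Theorem (Counterexamples).** Let $0<\varepsilon<1/4$. Each of the following problems satisfies 2.2 to 2.6.

(a) For $x=(s,t)\in R^2$, let
$$f(x)=\tfrac12(s^2+t^2),\qquad g(x)=1-t-\tfrac14s^2,\qquad x_0=(\varepsilon,1).$$
Then $x_i=(2^{-i}\varepsilon,1)$. The iterates converge to the unique global minimizer, but not quadratically.

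(b) On the real line, let $f(0)=f'(0)=0$ and
$$f''(x)=1+2\max\{0,1-|x|\},\qquad g(x)=-\varepsilon^2-(\max\{0,x-1\})^2,\qquad x_0=1+\varepsilon.$$
Then $x_i=(-1)^{i-1}$ for $i\ge1$. Neither accumulation point is a Kuhn-Tucker point.

The next theorem states what the approach of [4] does yield.

**2.11 Corrected Quadratic Convergence Theorem.** Assume 2.2, 2.3, 2.5, 2.6 and $\alpha<4$. Assume also that

2.12 $$\nabla f_{i-1}(x_i)(x_{i+1}-x_i)\ge0,\qquad i=1,2,\dots.$$

Then the iterates converge quadratically to a Kuhn-Tucker point $\bar x$, and with $\gamma=\alpha/4$,

2.13 $$\|x_i-\bar x\|\le\frac{2M_1}{R}\,\frac{\gamma^{2^i}}{1-\gamma},\qquad i=0,1,\dots.$$

Condition 2.12 holds whenever $x_{i+1}\in X_{i-1}$ for all $i\ge1$. If $g$ is affine, both 2.12 and 2.6 may be omitted from the hypotheses.

For nonlinear $g$, condition 2.12 is a restriction on the iterates. Near a nondegenerate minimizer there is an exact criterion in terms of the data.

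**2.14 Local Rate Theorem.** Assume 2.2, 2.3 and 2.5. Let $(\bar x,\bar u)$ satisfy 2.9, and let $f$ and $g$ have Lipschitz continuous second derivatives near $\bar x$. Put $I=I(\bar x)$. Suppose that the gradients $\nabla g_j(\bar x)$, $j\in I$, are linearly independent and that $\bar u_j>0$ for $j\in I$. Define
$$H=\nabla^2f(\bar x),\qquad G=-\sum_{j\in I}\bar u_j\nabla^2g_j(\bar x),\qquad T=\{z\mid\nabla g_j(\bar x)z=0,\ j\in I\},$$
$$\lambda=\max\{zGz\mid z\in T,\ zHz\le1\}.$$
Suppose that $\lambda<1$, which is the usual second-order sufficient condition. Then for every $x_0\in X$ close enough to $\bar x$, condition 2.4 holds and $x_i\to\bar x$. Moreover:

(a) If $\lambda=0$, the convergence is quadratic for every such $x_0$.

(b) If $\lambda>0$, there are points $x_0\in X$ arbitrarily close to $\bar x$ for which $\|x_i-\bar x\|\ge c\lambda^i$ for all $i$, with $c>0$ depending on $x_0$.

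By concavity, $\lambda=0$ means that $z\nabla^2g_j(\bar x)z=0$ for all $z\in T$ and $j\in I$. This holds, for instance, when $n$ constraints are active. If fewer than $n$ are active and one of them has a negative definite Hessian, case (b) applies. In example 2.10(a), $\lambda=1/2$. The classical remedy is Wilson's method, which uses the Hessian of the Lagrangian in 1.2; see [7].

## 3. PROOFS OF THE COUNTEREXAMPLES AND THE CORRECTED THEOREM

**Proof of Theorem 2.10.** (a) Conditions 2.2 and 2.3 hold with $R=M_1=M_2=1$. The function $g$ is a concave polynomial, and $z=(0,1)$ satisfies 2.6.

Any point $x_i=(a,1)$ is feasible. At such a point $f_i=f$ and
$$X_i=\{(s,t)\mid \tfrac a2s+t\ge1+\tfrac{a^2}4\}=\{x\mid px\ge\|p\|^2\},\qquad p=(\tfrac a2,1).$$
The point of this half-plane nearest the origin is $p$, so $x_{i+1}=(a/2,1)$. Hence $x_i=(2^{-i}\varepsilon,1)$, and $\alpha=\varepsilon<1$.

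The distance from $x_i$ to the limit $(0,1)$ is $2^{-i}\varepsilon$, which is not $O(\gamma^{2^i})$ for any $0<\gamma<1$. The limit is the unique global minimizer because, on $X$,
$$2f(x)=s^2+(t-1)^2+2t-1\ge1+\tfrac12s^2+(t-1)^2.$$

(b) Conditions 2.2 and 2.3 hold with $R=2$, $M_1=1$, $M_2=3$. The function $g$ is concave, $C^1$ and everywhere negative. Thus $X$ is the whole line and 2.6 is vacuous.

For $|x|\ge1$ we have $f'(x)=x+\operatorname{sign}x$ and $f''(x)=1$. So whenever $|x_i|\ge1$, the unconstrained minimizer of $f_i$ is $-\operatorname{sign}x_i$.

Since $g(x_0)=-2\varepsilon^2$ and $g'(x_0)=-2\varepsilon$, we have $X_0=[1,\infty)$. Therefore $x_1=1$ and $\alpha=4\varepsilon<1$. At $x_i=\pm1$ we have $g'(x_i)=0$, so $X_i$ is the whole line and $x_{i+1}=-x_i$. The only Kuhn-Tucker point is the zero of $f'$, namely $0$. Q.E.D.

**3.1 Remark.** The proof in [4] uses 2.12 in the chain of inequalities leading to its formula 3.22, and justifies it by the minimum principle for $f_{i-1}$ on $X_{i-1}$. That principle applies only to points of $X_{i-1}$. In example (a), with $x_i=(a,1)$,
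$$\nabla f_{i-1}(x_i)(x_{i+1}-x_i)=(a,1)\cdot(-a/2,0)=-a^2/2<0,$$
so 2.12 fails at every step. Example (b) is the familiar two-cycle of Newton's method, with a constraint that shortens the first step enough to satisfy 2.4.

Both positive results rest on the following lemma.

**3.2 Lemma.** Under 2.3 and 2.5 the algorithm is well defined and $x_i\in X_i\subset X$. For every $y\in X_i$,

3.3 $$\nabla f_i(x_{i+1})(y-x_{i+1})\ge0,$$

3.4 $$M_1\|x_{i+1}-y\|^2\le-\nabla f_i(y)(x_{i+1}-y).$$

**Proof.** Suppose $x_i\in X$, so that $x_i\in X_i$. Given $y\in X_i$, let $[x_i,z]$ be the longest initial part of $[x_i,y]$ contained in the closed set $X$. If $z\ne y$, a slightly longer part lies in the open set of 2.5. On that part $g$ is at most its linearization at $x_i$, which is nonpositive. This contradicts the choice of $z$. Hence $X_i\subset X$.

The strongly convex quadratic $f_i$ has a unique minimizer $x_{i+1}$ on the nonempty polyhedron $X_i$. This point lies in $X$, so the induction continues. Inequality 3.3 says that $f_i$ does not decrease from $x_{i+1}$ toward $y$. Finally, by 2.3 and 3.3,
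$$M_1\|x_{i+1}-y\|^2\le(\nabla f_i(x_{i+1})-\nabla f_i(y))(x_{i+1}-y)\le-\nabla f_i(y)(x_{i+1}-y).$$
Q.E.D.

**Proof of Theorem 2.11.** If $x_{i+1}\in X_{i-1}$, then 2.12 is an instance of 3.3. This covers affine $g$, for which every $X_i$ equals $X$.

*The rate.* Put $d_i=x_{i+1}-x_i$. For $i\ge1$ the segment $[x_{i-1},x_i]$ lies in $X_{i-1}\subset X$. By 2.2 the vector
$$r_i:=\nabla f(x_i)-\nabla f_{i-1}(x_i)=\int_0^1\big(\nabla^2f(x_{i-1}+td_{i-1})-\nabla^2f(x_{i-1})\big)d_{i-1}\,dt$$
has norm at most $\frac R2\|d_{i-1}\|^2$. Using 3.4 with $y=x_i$, and then 2.12, we obtain
$$M_1\|d_i\|^2\le-\nabla f(x_i)d_i\le-r_id_i\le\tfrac R2\|d_{i-1}\|^2\|d_i\|.$$
Thus the numbers $\delta_i=R\|d_i\|/(2M_1)$ satisfy $\delta_0=\gamma<1$ and $\delta_i\le\delta_{i-1}^2$. Consequently
$$\sum_{k\ge i}\delta_k\le\sum_{k\ge i}\gamma^{2^k}\le\frac{\gamma^{2^i}}{1-\gamma}.$$
So $\{x_i\}$ converges to some $\bar x\in X$, and 2.13 holds.

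*The limit.* Let $P=\{y\mid g(\bar x)+\nabla g(\bar x)(y-\bar x)\le0\}$. A point $y$ that satisfies all these inequalities strictly belongs to $X_i$ for large $i$. Since
$$\nabla f_i(x_{i+1})=\nabla f(x_{i+1})-r_{i+1}\to\nabla f(\bar x),$$
inequality 3.3 gives

3.5 $$\nabla f(\bar x)(y-\bar x)\ge0.$$

One such point is $\bar x+tz$, with $z$ from 2.6 and $t>0$ small. Convex combinations with it show that such points are dense in $P$, so 3.5 holds on all of $P$. For affine $g$ we have $X_i=P$, and 3.5 follows on $P$ from 3.3 without 2.6.

Hence $\bar x$ solves the linear program of minimizing $\nabla f(\bar x)y$ over $P$. By linear programming duality this program has a multiplier $\bar u$, and its optimality conditions at $\bar x$ are exactly 2.9. Q.E.D.

## APPENDIX

We prove Theorem 2.14, keeping its hypotheses and notation. Let $J(x)$ be the matrix with rows $\nabla g_j(x)$, $j\in I$. If $I$ is empty, terms involving $J$ are absent.

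The matrix $H$ is positive definite and $G$ is positive semidefinite. Choose a basis $z_1,\dots,z_p$ of $T$ that is orthonormal for the form $H$ and diagonalizes the form $G$. Put $\lambda_k=z_kGz_k\ge 0$ and define
$$Ae=\sum_{k=1}^p(z_kGe)\,z_k,\qquad e\in R^n.$$
Then

A.1 $$Ae\in T,\qquad (HA-G)e\perp T,\qquad Az_k=\lambda_kz_k.$$

The eigenvalues of $A$ are therefore the $\lambda_k$ and possibly $0$, and its spectral radius is $\lambda$. If $\lambda=0$, semidefiniteness gives $Gz_k=0$ for every $k$, so $A=0$.

**A.2 Lemma.** There is $K>0$ such that, whenever $x_i\in X$ is close enough to $\bar x$,
$$\|x_{i+1}-\bar x-A(x_i-\bar x)\|\le K\|x_i-\bar x\|^2.$$

**Proof.** Write $e=x_i-\bar x$ and $\ell(y)=g(x_i)+\nabla g(x_i)(y-x_i)$. We construct a point $y$ to use in 3.4.

Since $g_I(\bar x)=0$ and $J(\bar x)Ae=0$, Taylor's formula gives $\ell_I(\bar x+Ae)=O(\|e\|^2)$. By linear independence, $J(x_i)$ has a right inverse that stays bounded for small $e$. Hence there is a point
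$$y=\bar x+Ae+O(\|e\|^2)\qquad\text{with}\qquad\ell_I(y)=0.$$
The other components of $\ell(y)$ are negative for small $e$. Thus $y\in X_i$, and

A.3 $$J(x_i)(x_{i+1}-y)=\ell_I(x_{i+1})\le0.$$

Taylor's formula and 2.9 also give
$$\nabla f_i(y)=\nabla f(\bar x)+HAe+O(\|e\|^2),\qquad \bar u_IJ(x_i)=-\nabla f(\bar x)-Ge+O(\|e\|^2).$$
By A.1 we can write $(HA-G)e=vJ(\bar x)$, with $v$ linear in $e$. For small $e$ the vector $u=\bar u_I-v$ is nonnegative. Adding the two expansions, and using $v(J(x_i)-J(\bar x))=O(\|e\|^2)$, we get
$$r:=\nabla f_i(y)+uJ(x_i)=O(\|e\|^2).$$
Now 3.4 and A.3 yield
$$M_1\|x_{i+1}-y\|^2\le(uJ(x_i)-r)(x_{i+1}-y)\le\|r\|\,\|x_{i+1}-y\|.$$
So $x_{i+1}=y+O(\|e\|^2)$. Q.E.D.

**Proof of Theorem 2.14.** Put $e_i=x_i-\bar x$. Choose $\rho\in(\lambda,1)$, with $\rho^2<\lambda$ if $\lambda>0$.

Convergence follows by Ostrowski's argument [6, Chapter 10]. Every matrix has induced norms arbitrarily close to its spectral radius [6, Section 2.2], so $A$ has norm less than $\rho$ for a suitable vector norm. By Lemma A.2, each step near $\bar x$ multiplies that norm of the error by at most $\rho$. Hence there is a constant $C$ such that
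$$\|e_i\|\le C\rho^i\|e_0\|$$
for all $x_0\in X$ near $\bar x$. This proves convergence, and it gives 2.4 when $e_0$ is small.

(a) If $\lambda=0$, then $A=0$, and Lemma A.2 gives $K\|e_i\|\le(K\|e_0\|)^{2^i}$. This is quadratic convergence once $K\|e_0\|<1$.

(b) If $\lambda>0$, take a unit vector $w$ with $wA=\lambda w$. Lemma A.2 gives
$$|we_{k+1}-\lambda we_k|\le KC^2\rho^{2k}\|e_0\|^2.$$
Dividing by $\lambda^{k+1}$ and summing over $k<i$, we find

A.4 $$|\lambda^{-i}we_i-we_0|\le\frac{KC^2}{\lambda-\rho^2}\|e_0\|^2.$$

The cone $\{z\mid J(\bar x)z<0\}$ is open, and it is nonempty by linear independence. It therefore contains a vector $z$ with $wz\ne0$. For all small $t>0$ the point $x_0=\bar x+tz$ lies in $X$, and the right side of A.4 is at most $\frac12t|wz|$. For these starting points,
$$\|e_i\|\ge|we_i|\ge\tfrac12t|wz|\,\lambda^i,\qquad i=0,1,\dots.$$
Q.E.D.
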